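\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defi}[teo]{Definition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{ass}[teo]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}

\title{A short proof of the expected complexity of linesearch Newton-CG methods with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the expected iteration bounds of Bellavia, Fabrizi and Morini for linesearch Newton-CG methods with noisy function values and random derivative estimates. The counting arguments behind those bounds are replaced by a single inequality for a potential function, valid for every realization of the method. Bounded noise and dynamically controlled noise are both covered. We recover the original constants under the steplength normalization inherited by the original proofs, show that this normalization cannot be dropped, and give bounds that hold without it. The proof also improves the constants and allows a larger probability of inaccurate gradients when the noise is bounded.
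\end{abstract}

\section{Introduction}

This paper is about the iteration complexity of linesearch Newton-CG methods for
\[
\min_{x\in\RR^n} f(x),
\]
where $f$ is strongly convex, its values are noisy, and its gradient is estimated accurately only with some probability.

Bellavia, Fabrizi and Morini \cite{BFM} bound the expected number of iterations needed to reach a given optimality gap. They treat bounded noise in \cite[Section 3.1]{BFM} and controllable noise in \cite[Theorem 4.4]{BFM}. The probabilistic part of their proofs is imported from \cite{BCS} and \cite{CS}, where the iterations are divided into classes whose expected sizes are bounded in terms of each other. Related analyses use counting along each realization to obtain tail bounds \cite{JSX,SX}, or renewal-reward processes \cite{BCMS,PS}.

We prove both results of \cite{BFM}, including the imported part, from one observation. A suitable nonnegative potential falls by at least $1-\gamma$ when the gradient estimate is accurate, and rises by at most $1+\gamma$ otherwise; here $\gamma$ measures the noise. The potential adds to the logarithm of the optimality gap a V-shaped penalty on the logarithm of the steplength. This form comes from the drift analysis of evolution strategies, see Akimoto, Auger and Glasmachers \cite{AAG} and He \cite{He}. Our contribution is a weighting and a tilt of the penalty for which the above property holds in every realization, so that the probabilistic argument reduces to taking one expectation.

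Section \ref{sec2} describes the method and estimates the effect of one iteration. Section \ref{sec3} contains the potential argument and the result for bounded noise, and Section \ref{sec4} the result for controllable noise. Section \ref{sec5}, which the proofs do not use, examines the steplength normalization and compares our argument with earlier ones.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\preceq$ is the positive semidefinite order. Random variables and their realizations share the same symbol.

\section{The setting}\label{sec2}

We write Algorithms 3.1 and 4.1 of \cite{BFM} as one method. It uses estimates $\tilde f$, $g_k$ and $H_k$ of $f$, $\nabla f(x_k)$ and $\nabla^2f(x_k)$. Its deterministic inputs are $x_0\in\RR^n$, $c,\bar\eta,\tau\in(0,1)$, $0<t_0\le t_{\max}$ and $\varepsilon_f\ge0$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1: iteration $k$}

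\smallskip
\textbf{Step 1.} Select $\eta_k\in(0,\bar\eta)$ and form $g_k$ and $H_k$.

\smallskip
\textbf{Step 2.} Run the Conjugate Gradient (CG) method on $H_ks=-g_k$, starting from zero, to obtain $s_k$ with $\|H_ks_k+g_k\|\le\eta_k\|g_k\|$.

\smallskip
\textbf{Step 3.} The iteration is \emph{successful} if
\begin{equation}\label{armijo}
\tilde f(x_k+t_ks_k)\le\tilde f(x_k)+ct_kg_k^Ts_k+2\varepsilon_f .
\end{equation}
In that case set $x_{k+1}=x_k+t_ks_k$ and $t_{k+1}=\min\{t_{\max},t_k/\tau\}$.
Otherwise set $x_{k+1}=x_k$ and $t_{k+1}=\tau t_k$.
}}
\end{center}
The minimum in Step 3 is misprinted as a maximum in \cite{BFM}, where $t_k\le t_{\max}$ is required throughout.

\subsection{Assumptions}

Let $\F_{k-1}$ be the $\sigma$-algebra generated by the history of the method before iteration $k$. It determines $x_0,\dots,x_k$ and $t_k$.

\begin{ass}[curvature]\label{A1}
The function $f$ is twice continuously differentiable, every $H_k$ is symmetric, and there are $0<\lambda_1\le\lambda_n$ with
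\[
\lambda_1I\preceq\nabla^2f(x)\preceq\lambda_nI,\qquad
\lambda_1I\preceq H_k\preceq\lambda_nI\qquad\text{for all $x$ and $k$.}
\]
\end{ass}

\begin{ass}[function values]\label{A2}
For some $\theta$ with $0\le2\theta<\min\{c,1-c\}$, the two values used in \eqref{armijo} satisfy
$|\tilde f-f|\le\varepsilon_f-\theta t_kg_k^Ts_k$.
\end{ass}

\begin{ass}[gradients]\label{A3}
The indicator $I_k$ of the event
\[
\|g_k-\nabla f(x_k)\|\le t_k\eta_k\|g_k\|
\]
satisfies $P(I_k=1\mid\F_{k-1})\ge1-\delta_g$, where $\delta_g\in(0,1)$.
\end{ass}

Iteration $k$ is called \emph{true} if $I_k=1$. Bounded noise is the case $\theta=0$, and controllable noise is the case $\varepsilon_f=0$. The condition $2\theta<1-c$ is implicit in \cite{BFM}, since it says that the threshold $\bar t$ below is positive.

Write $f^*=\min f$ and $\Delta_k=f(x_k)-f^*$, and suppose $\Delta_0>0$. Taylor's theorem gives
\begin{equation}\label{taylor}
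f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac{\lambda_n}2\|s\|^2,\qquad
\|\nabla f(x_k)\|^2\ge2\lambda_1\Delta_k,
\end{equation}
the second inequality by minimizing the corresponding lower bound over $s$.

\subsection{Effect of one iteration}

The estimates of this subsection are the usual ones for an Armijo test. They follow \cite{BFM}, with the two noise models treated together.

The CG residual is orthogonal to all previous search directions \cite[Theorem 5.2]{NW}, and $s_k$ lies in their span. Hence $-g_k^Ts_k=s_k^TH_ks_k\ge\lambda_1\|s_k\|^2$. Also $\lambda_n\|s_k\|\ge\|H_ks_k\|\ge(1-\bar\eta)\|g_k\|$. We may therefore fix constants $\beta,\kappa_1>0$ such that, always,
\begin{equation}\label{cg}
-g_k^Ts_k\ge\beta\|s_k\|^2,\qquad \|s_k\|\ge\kappa_1\|g_k\|.
\end{equation}
Any such pair will do. The Cauchy--Schwarz inequality gives $\beta\kappa_1\le1$ and $\lambda_1\kappa_1\le1$, when applied at an iteration with $g_k\ne0$, such as a true first iteration. Set
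\[
\bar t=\min\Big\{t_{\max},\ \frac{2\beta\kappa_1(1-c-2\theta)}{\kappa_1\lambda_n+2}\Big\},\qquad
\mu=\frac{\beta\kappa_1^2\lambda_1}{(1+t_{\max})^2},
\]
and note that $\mu\bar t\le t_{\max}/(1+t_{\max})^2\le1/4$.

\begin{lem}\label{step}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(a)] A true iteration with $t_k\le\bar t$ is successful.
\item[(b)] A successful iteration satisfies
$\Delta_{k+1}\le\big(1-2(c-2\theta)\mu t_kI_k\big)\Delta_k+4\varepsilon_f$.
\end{enumerate}
\end{lem}

\begin{proof}
Omit the index $k$, and let $D=-g^Ts\ge0$ and $A=f(x+ts)-f(x)$. The computed difference $\tilde f(x+ts)-\tilde f(x)$ is within $2\varepsilon_f+2\theta tD$ of $A$. So
\begin{equation}\label{chain}
A\le-(c+2\theta)tD\ \Longrightarrow\ \text{success}\ \Longrightarrow\ A\le-(c-2\theta)tD+4\varepsilon_f .
\end{equation}
This proves (b) when $I_k=0$. If $I_k=1$, then $\|\nabla f(x)-g\|\le t\|g\|$, and \eqref{taylor} and \eqref{cg} give
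\[
A\le-tD+t^2\Big(\frac1{\kappa_1}+\frac{\lambda_n}2\Big)\frac D\beta,\qquad
D\ge\beta\kappa_1^2\|g\|^2\ge\frac{\beta\kappa_1^2\|\nabla f(x)\|^2}{(1+t_{\max})^2}\ge2\mu\Delta .
\]
For $t\le\bar t$ the first estimate yields $A\le-(c+2\theta)tD$, hence (a). Inserting the second into \eqref{chain} gives (b).
\end{proof}

\section{Bounded noise}\label{sec3}

We first bound the hitting time under general conditions on the progress of the method. We then check these conditions for $\theta=0$.

\subsection{Analysis of the hitting time}

\begin{defi}
For $0<\epsilon<\Delta_0$ let $N_\epsilon=\inf\{k:\Delta_k\le\epsilon\}$, and let $z_k=\log(\Delta_0/\Delta_k)$ and $z_\epsilon=\log(\Delta_0/\epsilon)$.
\end{defi}

Thus $z_0=0$, $z_k<z_\epsilon$ for $k<N_\epsilon$, and $\{k<N_\epsilon\}\in\F_{k-1}$.

The theorems imported in \cite{BFM} are proved under the normalization
\begin{equation}\label{grid}
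t_0>\bar t,\quad\text{and every $t_k/\bar t$ is an integer power of $\tau$;}\tag{G}
\end{equation}
see \cite[Section 2.4]{CS} and \cite[Section 3]{BCS}. It holds if $t_0/\bar t$ and $t_{\max}/\bar t$ are positive integer powers of $1/\tau$. Under \eqref{grid} we have $\bar t<t_{\max}$, so $\bar t$ is exactly the threshold of \cite{BFM}. The normalization is not restated in \cite{BFM}, but the bounds given there can fail without it (Section \ref{sec5}). To cover all inputs, we put
\[
\hat t=\begin{cases}\bar t&\text{if \eqref{grid} holds,}\\ \tau\bar t&\text{otherwise,}\end{cases}
\qquad\qquad \ell_k=\big\lceil\log_\tau(\bar t/t_k)\big\rceil .
\]

\begin{teo}\label{hit}
Let Assumption \ref{A3} hold, and let $\bar h>0$ and $\gamma\in[0,1)$ be constants such that, in every realization and for all $k<N_\epsilon$:
\begin{enumerate}
\item[(i)] a true iteration with $t_k\le\bar t$ is successful;
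\item[(ii)] $z_{k+1}\ge z_k$ if the iteration is unsuccessful, and $z_{k+1}\ge z_k-\gamma\bar h$ if it is successful;
\item[(iii)] $z_{k+1}\ge z_k+(1-\gamma)\bar h$ if it is true and successful and $t_k\ge\hat t$.
\end{enumerate}
If $\delta_g<(1-\gamma)/2$, then
\begin{equation}\label{new}
\E[N_\epsilon]\le\frac{2z_\epsilon/\bar h+|\ell_0|-\gamma\ell_0+1-\gamma}{1-2\delta_g-\gamma}.
\end{equation}
In particular, if \eqref{grid} holds and $\delta_g<(1-\sqrt\gamma)/2$, then
\begin{equation}\label{old}
\E[N_\epsilon]\le\frac{2(1-\delta_g)}{(1-2\delta_g)^2-\gamma}
\Big[\frac{2z_\epsilon}{\bar h}+(1-\gamma)\log_\tau\frac{\bar t}{t_0}\Big].
\end{equation}
\end{teo}

\begin{proof}
If $\ell_k\le0$ then $t_k\le\bar t$. If $\ell_k\ge0$ then $t_k>\tau\bar t$, so $t_k\ge\hat t$. An unsuccessful iteration lowers $\ell_k$ by $1$. A successful one raises it by $0$ or $1$, and by exactly $1$ when $\ell_k<0$, because then $t_k/\tau\le\bar t\le t_{\max}$.

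For $k<N_\epsilon$ define the potential
\[
\Phi_k=\frac{2(z_\epsilon-z_k)}{\bar h}+\big(|\ell_k|-\gamma\ell_k\big)\ \ge0 .
\]
When $k+1<N_\epsilon$, conditions (i)--(iii) give the following upper bounds on the changes of its two terms in iteration $k$.
\begin{center}
\begin{tabular}{l|c|c}
iteration $k$ & first term & second term\\ \hline
unsuccessful, $\ell_k>0$ & $0$ & $-1+\gamma$\\
unsuccessful, $\ell_k\le0$ (so $I_k=0$) & $0$ & $1+\gamma$\\
successful, $\ell_k<0$ & $2\gamma$ & $-1-\gamma$\\
successful, $\ell_k\ge0$ & $2\gamma-2I_k$ & $1-\gamma$
\end{tabular}
\end{center}
In every row,
\begin{equation}\label{key}
\Phi_{k+1}-\Phi_k\le1+\gamma-2I_k .
\end{equation}
Fix $K\ge1$ and let $m=\min\{N_\epsilon,K\}$. Sum \eqref{key} over $k<m-1$, and use $\Phi_{m-1}\ge0$ and $I_{m-1}\le1$. The result is
\[
\sum_{k=0}^{K-1}\mathbf 1\{k<N_\epsilon\}\,(2I_k-1-\gamma)\le\Phi_0+1-\gamma .
\]
Since $\{k<N_\epsilon\}\in\F_{k-1}$, the $k$th summand has expectation at least $(1-2\delta_g-\gamma)P(N_\epsilon>k)$. Taking expectations and letting $K\to\infty$ proves \eqref{new}.

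Under \eqref{grid} we have $\ell_0=\log_\tau(\bar t/t_0)\ge1$. So $\Phi_0$ is the bracket in \eqref{old}, and $\Phi_0+1-\gamma\le2\Phi_0$. Finally, for $q=1-2\delta_g\in(\sqrt\gamma,1)$,
\[
\frac{1+q}{q^2-\gamma}-\frac2{q-\gamma}=\frac{(1-q)(q+\gamma)}{(q^2-\gamma)(q-\gamma)}>0 .
\]
Hence \eqref{new} implies \eqref{old}.
\end{proof}

Under \eqref{grid}, the hypotheses of the general result \cite[Theorem 3.3]{BFM}, quoted there from \cite{BCS}, imply (i)--(iii) with $\bar h=h(\bar t)$, where $h$ is the nondecreasing progress function of that statement. Its conclusion is \eqref{old}, so it is proved as well.

\subsection{The complexity bound}

\begin{teo}\label{bounded}
Let Assumptions \ref{A1}--\ref{A3} hold with $\theta=0$. Let $M=c\mu\hat t$ and suppose that, for some $\gamma\in(0,1)$,
\[
\epsilon>\frac{4\varepsilon_f}{(1-M)^{-\gamma}-1}.
\]
If $\delta_g<(1-\gamma)/2$, then \eqref{new} holds with $\bar h=-\log(1-M)$. If \eqref{grid} holds and $\delta_g<(1-\sqrt\gamma)/2$, then
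\begin{equation}\label{main1}
\E[N_\epsilon]\le\frac{2(1-\delta_g)}{(1-2\delta_g)^2-\gamma}
\Big[2\log_{1/(1-M)}\frac{f(x_0)-f^*}{\epsilon}+(1-\gamma)\log_\tau\frac{\bar t}{t_0}\Big].
\end{equation}
\end{teo}

\begin{proof}
We apply Theorem \ref{hit}. Lemma \ref{step}(a) is (i). Put $\rho=4\varepsilon_f/\epsilon$. By hypothesis $1+\rho\le e^{\gamma\bar h}$, and so $\rho\le1$, since $M\le1/4$. An unsuccessful iteration leaves $\Delta_k$ unchanged. At a successful iteration $k<N_\epsilon$, Lemma \ref{step}(b) and $\Delta_k>\epsilon$ give $\Delta_{k+1}/\Delta_k\le1+\rho\le e^{\gamma\bar h}$. This proves (ii). If the iteration is also true and $t_k\ge\hat t$, they give
\[
\Delta_{k+1}/\Delta_k\le1-2M+\rho\le(1-M)(1+\rho)\le e^{-(1-\gamma)\bar h},
\]
which is (iii).
\end{proof}

Inequality \eqref{main1} is the bound at the end of \cite[Section 3.1]{BFM}, with the same $M$ and the same conditions on $\epsilon$ and $\delta_g$.

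\section{Decreasing noise}\label{sec4}

When $\varepsilon_f=0$ the optimality gap never increases, and $\epsilon$ may be arbitrarily small.

\begin{teo}\label{decreasing}
Let Assumptions \ref{A1}--\ref{A3} hold with $\varepsilon_f=0$ and $\delta_g<1/2$, and let $M=2(c-2\theta)\mu\hat t$. Then
\begin{equation}\label{main2new}
\E[N_\epsilon]\le\frac1{1-2\delta_g}\Big[2\log_{1/(1-M)}\frac{f(x_0)-f^*}{\epsilon}+|\ell_0|+1\Big].
\end{equation}
In particular, under \eqref{grid},
\begin{equation}\label{main2}
\E[N_\epsilon]\le\frac{2(1-\delta_g)}{(1-2\delta_g)^2}
\Big[2\log_{1/(1-M)}\frac{f(x_0)-f^*}{\epsilon}+\log_\tau\frac{\bar t}{t_0}\Big].
\end{equation}
\end{teo}

\begin{proof}
We have $0<M<1/2$. By Lemma \ref{step}(b), $\Delta_{k+1}\le\Delta_k$ always, and $\Delta_{k+1}\le(1-M)\Delta_k$ at a true successful iteration with $t_k\ge\hat t$. Together with Lemma \ref{step}(a), this shows that Theorem \ref{hit} applies with $\gamma=0$ and $\bar h=-\log(1-M)$.
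\end{proof}

Inequality \eqref{main2} is \cite[Theorem 4.4]{BFM}. In \eqref{main2new}, the dependence on $(1-2\delta_g)^{-1}$ is linear instead of quadratic.

\section{The normalization and earlier proofs}\label{sec5}

Three examples show that \eqref{main2}, with $M$ defined through $\bar t$, is false in general without \eqref{grid}. Take $f(x)=x^2/2$ on $\RR$, exact function values, $x_0=1$ and $H_k=1$. Then $s_k=-g_k$, and we may take $\lambda_1=\lambda_n=\beta=\kappa_1=1$. Let $\varepsilon_f=0$, $t_{\max}\ge1$, $c\ge1/2$ and $\theta=(1-c)/8$, so that $\bar t=(1-c)/2$. With the exact gradient $g_k=x_k\ne0$, an iteration is successful precisely when $t_k\le4\bar t$, and it then multiplies $x_k$ by $1-t_k$. Unless stated otherwise, gradients are exact, $\delta_g=1/4$ and $\epsilon=1/100$.

\begin{enumerate}
\item \emph{The initial steplength does not exceed $\bar t$.} Let $t_0=\bar t$ and $\epsilon\uparrow\Delta_0$. The right side of \eqref{main2} tends to $0$, while $N_\epsilon\ge1$.

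\item \emph{The initial steplength is off the grid.} Let $c=1/2$, $t_0=t_{\max}=2$ and $\tau\to0$. Steplengths alternate between $2$, which is rejected, and $2\tau$. So $N_\epsilon$ has order $1/\tau$, while the right side of \eqref{main2} stays bounded. The factor $\tau$ in the definition of $\hat t$ therefore has the correct order.

\item \emph{Only $t_{\max}$ is off the grid.} Let $c=1-2\tau$, $t_0=1$, $t_{\max}=5$ and $\tau\to0$, so that $\bar t=\tau t_0$. With $\eta_0=1/2<\bar\eta$ and $g_0=2/3$, the first iteration is true and successful, and gives $x_1=1/3$ and $t_1=5$. From then on the only accepted steplength is $5\tau^2$. So $N_\epsilon$ has order $1/\tau^2$, while the right side of \eqref{main2} has order $1/\tau$.
\end{enumerate}
The same examples apply to \eqref{main1}. Take $\theta=0$ and $\gamma<1/4$, use $c=1-3\tau/2$ in the third example, and let $\varepsilon_f>0$ be so small that the condition on $\epsilon$ holds and no rejection before $N_\epsilon$ is affected.

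We conclude by comparing Theorem \ref{hit} with the arguments it replaces, using the numbering of their arXiv versions. Cartis and Scheinberg \cite[Lemmas 2.1--2.7 and Theorem 2.1]{CS} obtain \eqref{old} for $\gamma=0$. They bound the numbers of small and large steps separately, and use six counters for the large ones. Berahas, Cao and Scheinberg \cite[Lemma 3.4 to Theorem 3.13]{BCS} extend this to $\gamma>0$ by solving coupled inequalities among seven counters. Jin, Scheinberg and Xie \cite[Lemma 3.1 to Theorem 3.6]{JSX}, who allow more general oracles, give a shorter count along each realization and derive a tail bound from it. They still treat small and large steps separately, and they charge the noise to every iteration. In our notation they need $1-2\delta_g>2\gamma$, which misses part of the range of \eqref{main1} when $\gamma>1/4$ and all of it when $\gamma\ge1/2$.

In the proof above, the term $|\ell_k|$ does the work of all these counters. The tilt $-\gamma\ell_k$ moves half of the noise cost of a steplength increase to the unsuccessful iteration that undoes it. Each iteration is then charged $\gamma$ instead of $2\gamma$, and the condition becomes $1-2\delta_g>\gamma$. For the related potentials of \cite{AAG,He}, an expected decrease is derived from the distribution of the trial step in several steplength regimes. Inequality \eqref{key} requires no information about distributions.

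\begin{thebibliography}{99}

\bibitem{AAG} Y. Akimoto, A. Auger, T. Glasmachers, Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule, {\em Proceedings of GECCO}, 2018. arXiv:1802.03209.

\bibitem{BFM} S. Bellavia, E. Fabrizi, B. Morini, Linesearch Newton-CG methods for convex optimization with noise, arXiv:2205.06710, 2022.

\bibitem{BCS} A.S. Berahas, L. Cao, K. Scheinberg, Global convergence rate analysis of a generic line search algorithm with noise, {\em SIAM Journal on Optimization}, 31, 2021. arXiv:1910.04055.

\bibitem{BCMS} J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg, Convergence rate analysis of a stochastic trust-region method via supermartingales, {\em INFORMS Journal on Optimization}, 1, 92--119, 2019.

\bibitem{CS} C. Cartis, K. Scheinberg, Global convergence rate analysis of unconstrained optimization methods based on probabilistic models, {\em Mathematical Programming}, 169, 337--375, 2018. arXiv:1505.06070.

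\bibitem{He} X. He, On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization, arXiv:2612.24510, 2026.

\bibitem{JSX} B. Jin, K. Scheinberg, M. Xie, High probability complexity bounds for adaptive step search based on stochastic oracles, {\em SIAM Journal on Optimization}, 34, 2024. arXiv:2106.06454.

\bibitem{NW} J. Nocedal, S.J. Wright, {\em Numerical Optimization}, Springer, 1999.

\bibitem{PS} C. Paquette, K. Scheinberg, A stochastic line search method with expected complexity analysis, {\em SIAM Journal on Optimization}, 30, 349--376, 2020.

\bibitem{SX} K. Scheinberg, M. Xie, Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis, arXiv:2511.19411, 2025.

\end{thebibliography}
\end{document}
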